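\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\Dom}{dom}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\{0,1\}^*}
\newcommand{\rest}{{\upharpoonright}}
\newcommand{\imp}{\ensuremath{\Rightarrow}}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of the equivalent characterizations of\\[1mm]
partial randomness for a recursively enumerable real}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textbf{Abstract.}
The recursively enumerable (r.e.) reals are those which can be approached from below by a computable sequence of rationals. For a computable $T\in(0,1]$ and an r.e.~real $\alpha\in(0,1)$, Tadaki proved the equivalence of nine conditions, each expressing that $\alpha$ is partially random to the degree $T$. We give a short proof of the whole of this theorem. The proof is a single cycle of implications, and the only theorem of algorithmic information theory that it quotes is the coding theorem. A one-line recursion, used by Andreev and Shen for $T=1$, leads directly from randomness to the strongest condition on approximations. Grouping programs by their outputs leads from a generalized halting probability to a universal probability. The interval tests, the waiting construction, the specially built Kraft--Chaitin computer, and the reindexing argument of the original proof all become unnecessary.
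\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}:
algorithmic randomness, partial randomness, recursively enumerable real, halting probability, Solovay domination, universal probability
\end{quotation}

\section{Introduction}

A real is \textit{recursively enumerable} (r.e.) when it is the limit of an increasing computable sequence of rationals. For such a real in $(0,1)$, being random amounts to being a halting probability, and also to admitting only the slowest possible approximations from below. This is the combined result of work by Schnorr \cite{Sch73}, Chaitin \cite{C75}, Solovay \cite{Sol75}, Calude, Hertling, Khoussainov and Wang \cite{CHKW01}, and Ku\v{c}era and Slaman \cite{KS01}. Tadaki \cite[Theorem 4.6]{T08} extended the result to \textit{partial randomness}. For each computable $T\in(0,1]$ he gave nine equivalent conditions on an r.e.~real in $(0,1)$. They are listed in Theorem \ref{main} below.

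In this paper we give a shorter proof of that theorem, under the same hypotheses. The nine conditions are arranged in one cycle, and three observations keep its steps short.

First, a single recursion turns randomness into the strongest condition on approximations, namely that \textit{every} increasing computable approximation is $T$-universal. For $T=1$ this recursion appears in Andreev and Shen \cite{AS25}. We run it with steps that are powers of two, so that it writes down a test made of strings, for any $T$. The original proof reaches the same condition only after a translation between two kinds of tests and four further constructions.

Second, collect the terms of the generalized halting probability $\Omega_V(T)$ according to the output of the program. The $T$th powers of the resulting sums already form a universal probability, so no computer has to be built for this purpose.

Third, the order of the cycle is such that a universal probability has only to yield an additive decomposition, and not an estimate on approximations. It does so by termwise subtraction, as in the treatment of $T=1$ by Bienvenu and Shen \cite{BS12}.

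We quote no result on partial randomness or on domination in the proof. The classical arguments which we need are included in full.

Section \ref{prelim} fixes notation and recalls the basic notions. Section \ref{previous} describes the earlier proofs and what we take from them. Section \ref{result} states the theorem, sets out the cycle, and proves its classical steps. The other four steps are proved in Section \ref{completion}, and Section \ref{conclusion} contains some final remarks.

\section{Preliminaries}\label{prelim}

Throughout the paper, $T$ is a computable real with $0<T\le1$.

\subsection{Basic notation}

We write $\N=\{0,1,2,\dots\}$ and $\N^+=\N\setminus\{0\}$. The set $\X$ of binary strings is identified with $\N$ in length-lexicographic order. The empty string is $\lambda$, and $\abs{s}$ is the length of $s$. For a real $x$ and $n\in\N^+$, the string $x\rest n$ is the $n$-bit binary numeral of $\lfloor 2^nx\rfloor\bmod 2^n$. Thus it consists of the first $n$ bits of $x$ after the binary point.

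An \textit{approximation} of a real $x$ is a computable, strictly increasing sequence of rationals with limit $x$. A real is r.e.~if it has an approximation or, equivalently, if the set of rationals below it is r.e. A real-valued function $f$ on $\X$ is \textit{lower-computable} if $\{(r,s)\in\Q\times\X\mid r<f(s)\}$ is r.e.

We use the usual closure properties freely. The supremum of a bounded computable sequence of reals is r.e. So is the sum of the values of a non-negative lower-computable function, if it is finite. Both r.e.~reals and lower-computable functions are closed under addition, under multiplication by a non-negative computable real and, when non-negative, under positive computable powers. We also use the inequality
\begin{equation}\label{subadd}
  \Bigl(\sum_i x_i\Bigr)^T\le\sum_i x_i^T\qquad(x_i\ge0).
\end{equation}

Two elementary lemmas relate prefixes to approximations.

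\begin{lemma}\label{round}
Let $n,j\in\N^+$. If $x\le z\le x+j2^{-n}$, then $z\rest n=(x+i2^{-n})\rest n$ for some $i\in\{0,\dots,j\}$.
\end{lemma}

\begin{proof}
Take $i=\lfloor2^nz\rfloor-\lfloor2^nx\rfloor$.
\end{proof}

\begin{lemma}\label{search}
If $\{a_t\}$ is an approximation of $x$, then there is a partial recursive function $\tau\colon\X\to\N$ such that, for all $n\in\N^+$, $\tau(x\rest n)$ is defined and $x-a_{\tau(x\rest n)}<2^{1-n}$.
\end{lemma}

\begin{proof}
Let $\tau(s)$ be the least $t$ with $a_t>\lfloor x\rfloor+0.s-2^{-\abs{s}}$. For $s=x\rest n$ the right-hand side lies strictly between $x-2^{1-n}$ and $x$.
\end{proof}

\subsection{Algorithmic information theory}

A \textit{computer} is a partial recursive function $C\colon\X\to\X$ with prefix-free domain. Kraft's inequality says that $\sum_{p\in\Dom C}2^{-\abs{p}}\le1$. Put $H_C(s)=\min\{\abs{p}\mid C(p)=s\}$. A computer $V$ is \textit{optimal} if $H_V\le H_C+O(1)$ for every computer $C$. We fix an optimal computer $U$ and write $H=H_U$. For any partial recursive $f\colon\X\to\X$, optimality applied to the computer $f\circ U$ gives
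\begin{equation}\label{process}
  H(f(s))\le H(s)+O(1)\qquad(s\in\Dom f).
\end{equation}

A \textit{lower-computable semi-measure} is a lower-computable function $r\ge0$ on $\X$ with $\sum_s r(s)\le1$. Such a function $m$ is a \textit{universal probability} if every lower-computable semi-measure is at most a constant multiple of $m$. The following is the one theorem which we use without proof.

\begin{theorem}[coding theorem; see {\cite[Theorem 3.4]{C75}}]\label{coding}
If $V$ is an optimal computer, then $s\mapsto2^{-H_V(s)}$ is a universal probability.
\end{theorem}

\subsection{Partial randomness}

The notions of this subsection are due to Tadaki \cite{T02}.

\begin{definition}[weak Chaitin $T$-randomness]
A real $\alpha$ is \textit{weakly Chaitin $T$-random} if $H(\alpha\rest n)\ge Tn-c$ for some constant $c$ and all $n\in\N^+$.
\end{definition}

\begin{definition}[Martin-L\"of $T$-randomness]
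A \textit{Martin-L\"of $T$-test} is a uniformly r.e.~sequence $\{\mathcal{C}_k\}_{k\in\N^+}$ of sets of strings such that $\sum_{s\in\mathcal{C}_k}2^{-T\abs{s}}\le2^{-k}$ for all $k$. A real $\alpha$ is \textit{Martin-L\"of $T$-random} if every such test has a member $\mathcal{C}_k$ which contains none of the strings $\alpha\rest n$.
\end{definition}

The \textit{generalized halting probability} of an optimal computer $V$ is the r.e.~real
\[
  \Omega_V(T)=\sum_{p\in\Dom V}2^{-\abs{p}/T}.
\]

\section{Previous results on the partial randomness of an r.e.~real}\label{previous}

Domination goes back to Solovay \cite{Sol75}. The other notions below were introduced in \cite{T08}.

\begin{definition}[$T$-convergence]
An approximation $\{b_n\}$ is \textit{$T$-convergent} if $\sum_n(b_{n+1}-b_n)^T<\infty$. An r.e.~real is \textit{$T$-convergent} if it has such an approximation.
\end{definition}

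\begin{definition}[$\Omega(T)$-likeness]
An r.e.~real $\alpha$ \textit{dominates} an r.e.~real $\beta$ if there are approximations $\{a_n\}$ of $\alpha$ and $\{b_n\}$ of $\beta$, and $c\in\N^+$, with
\begin{equation}\label{dom}
  \beta-b_n\le c(\alpha-a_n)\qquad\text{for all }n\in\N.
\end{equation}
It is \textit{$\Omega(T)$-like} if every $T$-convergent r.e.~real is dominated by it.
\end{definition}

\begin{definition}[$T$-universality]
An approximation $\{a_n\}$ of $\alpha$ is \textit{$T$-universal} if, whenever $\{b_n\}$ is a $T$-convergent approximation of a real $\beta$, \eqref{dom} holds for some $c\in\N^+$.
\end{definition}

The only complete proof of Theorem \ref{main} for general $T$ that we know of is the one in \cite{T08}; the later account \cite{T09} omits most of the proofs. We recall its shape, using the numbering of \cite{T08} and the conditions of Theorem \ref{main}. Tests made of strings are shown to be equivalent to tests made of rational intervals (Lemma 5.1). A waiting construction after Ku\v{c}era and Slaman extracts a subsequence with large increments (Lemma 5.2), from which (v) is derived (Theorem 5.3). Condition (vi) follows by padding (Theorem 5.4). For (vii), a computer with one program for $s$ of each length above $H(s)$ is built by the Kraft--Chaitin theorem (Theorem 5.5). Condition (viii) then follows by reindexing one approximation along another (Theorem 5.6). The proof also uses a lemma on approximations with real terms (Lemma 4.2). Besides the coding theorem, it quotes the equivalence of (i) and (ii) and the weak Chaitin $T$-randomness of $\Omega_V(T)$ from \cite{T02}, and Solovay's theorem on domination.

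Shorter arguments are known for $T=1$, and we draw on them. The implication from randomness to universality is due to Ku\v{c}era and Slaman \cite{KS01}; see also Miller \cite[Lemma 1.1]{M17}. Bienvenu and Shen \cite[Theorem 11]{BS12} introduced an argument in which intervals are laid on the line without overlap. Andreev and Shen \cite[Section 5]{AS25} prove the implication by starting each interval at the current approximation or at the end of the previous interval, whichever is larger. Our Theorem \ref{A} is their argument, adapted to $T$-tests. From \cite[Lemma 3 and Theorem 6]{BS12} we take the expression of a difference of r.e.~reals as a supremum, and the subtraction of a series from a universal probability. Padding programs, and placing a remainder on a single string, are both done in \cite{T08}. Finally, the three classical steps in Section \ref{result} are the arguments of Schnorr, Solovay and Chaitin; the first and the last were extended to partial randomness in \cite{T02}.

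What the present paper adds is the order of the cycle, the adaptation of these devices to all computable $T\in(0,1]$, and the passage from (vi) to (vii) in Theorem \ref{C}.

\section{A short proof of the characterizations}\label{result}

We first fix one $T$-convergent real, which will be used twice. List $\Dom U$ recursively and without repetition as $p_0,p_1,\dots$, and compute rationals $e_i$ with
\[
  2^{-\abs{p_i}/T}<e_i<2\cdot2^{-\abs{p_i}/T}.
\]
Put
\[
  \theta_t=\sum_{i<t}e_i,\qquad \Theta=\sum_{i=0}^\infty e_i.
\]
By Kraft's inequality, $\sum_ie_i$ and $\sum_ie_i^T$ are finite. Hence $\{\theta_t\}$ is a $T$-convergent approximation of $\Theta$. Moreover $\Theta-\Omega_U(T)=\sum_i(e_i-2^{-\abs{p_i}/T})$ is a positive r.e.~real.

\begin{theorem}[main result; Tadaki \cite{T08}]\label{main}
For a computable $T\in(0,1]$ and an r.e.~real $\alpha\in(0,1)$, the following are equivalent.
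\begin{enumerate}
\item $\alpha$ is weakly Chaitin $T$-random.
\item $\alpha$ is Martin-L\"of $T$-random.
\item $\alpha$ is $\Omega(T)$-like.
\item Each $T$-convergent r.e.~real $\gamma$ satisfies $H(\gamma\rest n)\le H(\alpha\rest n)+O(1)$.
\item For each $T$-convergent r.e.~real $\gamma>0$, we have $\alpha=\beta+q\gamma$ for some r.e.~real $\beta\ge0$ and some rational $q>0$.
\item $\alpha=\beta+\Omega_V(T)$ for some r.e.~real $\beta\ge0$ and some optimal computer $V$.
\item $\alpha=\sum_{s\in\X}m(s)^{1/T}$ for some universal probability $m$.
\item All approximations of $\alpha$ are $T$-universal.
\item Some approximation of $\alpha$ is $T$-universal.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove the cycle
\begin{center}
(i) \imp\ (ii) \imp\ (viii) \imp\ (ix) \imp\ (iii) \imp\ (vi) \imp\ (vii) \imp\ (v) \imp\ (iv) \imp\ (i).
\end{center}
The steps (viii) \imp\ (ix) \imp\ (iii) are immediate from the definitions. The step (ii) \imp\ (viii) is Theorem \ref{A}, and the steps (iii) \imp\ (vi) \imp\ (vii) \imp\ (v) are Theorems \ref{B}, \ref{C} and \ref{D}. The three classical steps remain.

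\smallskip
(i) \imp\ (ii).
Given a Martin-L\"of $T$-test $\{\mathcal{C}_k\}$, put $r(s)=\sum_{k:\,s\in\mathcal{C}_{2k}}2^{k-T\abs{s}}$. This function is lower-computable, and $\sum_sr(s)\le\sum_{k\ge1}2^k2^{-2k}=1$. By Theorem \ref{coding} there is a constant $c$ such that $H(s)\le T\abs{s}-k+c$ whenever $s\in\mathcal{C}_{2k}$. So (i) implies that, for large $k$, no $\alpha\rest n$ lies in $\mathcal{C}_{2k}$.

\smallskip
(v) \imp\ (iv).
Adding an integer to $\gamma$ changes neither its $T$-convergence nor the strings $\gamma\rest n$, so we may assume $\gamma>0$ and write $\alpha=\beta+q\gamma$. Let $\{b_t\}$ and $\{g_t\}$ be approximations of $\beta$ and $\gamma$. Apply Lemma \ref{search} to the approximation $\{b_t+qg_t\}$ of $\alpha$. For $t=\tau(\alpha\rest n)$ we get $0<q(\gamma-g_t)<2^{1-n}$. By Lemma \ref{round}, $\gamma\rest n$ is therefore the value at $\alpha\rest n$ of one of the finitely many partial recursive functions
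\[
  s\mapsto\bigl(g_{\tau(s)}+i2^{-\abs{s}}\bigr)\rest\abs{s},
  \qquad i=0,\dots,\lceil2/q\rceil.
\]
Now (iv) follows from \eqref{process}.

\smallskip
(iv) \imp\ (i).
Apply Lemma \ref{search} to $\{\theta_t\}$, and let $f(s)$ be the first string different from all $U(p_i)$ with $i<\tau(s)$. Let $p_i$ be a shortest program for $f(\Theta\rest n)$. Then $i\ge t$, where $t=\tau(\Theta\rest n)$, so
$2^{-\abs{p_i}/T}<e_i\le\Theta-\theta_t<2^{1-n}$.
Using \eqref{process}, and then (iv) with $\gamma=\Theta$, we obtain
\[
  T(n-1)<\abs{p_i}=H(f(\Theta\rest n))\le H(\Theta\rest n)+O(1)\le H(\alpha\rest n)+O(1).\qedhere
\]
\end{proof}

\section{The remaining four implications}\label{completion}

In this section $\alpha\in(0,1)$ is an r.e.~real, and roman numerals refer to the conditions of Theorem \ref{main}.

For the first implication, we let a point move to the right by small multiples of the increments of $\{b_n\}$, and lift it to $a_n$ whenever it falls behind. The steps of this point form a test. If $\alpha$ passes the test, the point never reaches $\alpha$, and so all the steps after time $n$ fit between $a_n$ and $\alpha$.

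\begin{theorem}\label{A}
Condition \textup{(ii)} implies condition \textup{(viii)}.
\end{theorem}

\begin{proof}
Let $\{a_n\}$ be an approximation of $\alpha$, and $\{b_n\}$ a $T$-convergent approximation of a real $\beta$. Compute the integers $\ell_n$ with
$b_{n+1}-b_n\le2^{-\ell_n}<2(b_{n+1}-b_n)$.
Then $S=\sum_n2^{-T\ell_n}$ is finite. Fix $N\in\N^+$ so large that $2S\,2^{-TNk}\le2^{-k}$ for all $k\in\N^+$.

Given $k\in\N^+$, put $L_n=\ell_n+Nk$. This integer is positive, since $2^{-TL_n}\le S\,2^{-TNk}<1$. Define rationals $x_n$ and $y_n$, which also depend on $k$, by
\[
  x_0=a_0,\qquad y_n=x_n+2^{-L_n},\qquad x_{n+1}=\max\{y_n,a_{n+1}\}.
\]
Let $\mathcal{C}_k$ consist of the strings $x_n\rest L_n$ and $y_n\rest L_n$ for $n\in\N$. These sets are uniformly r.e., and
$\sum_{s\in\mathcal{C}_k}2^{-T\abs{s}}\le2S\,2^{-TNk}\le2^{-k}$.
Thus they form a Martin-L\"of $T$-test.

By (ii), we can fix $k$ such that $\mathcal{C}_k$ contains no $\alpha\rest L$. By Lemma \ref{round} with $j=1$, $\alpha$ lies in none of the intervals $[x_n,y_n]$. Hence $x_n<\alpha$ implies $y_n<\alpha$, and then $x_{n+1}<\alpha$. As $x_0<\alpha$, all the $x_n$ are below $\alpha$. For $t>n$ it follows that
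\[
  \alpha>x_t\ge x_n+\sum_{i=n}^{t-1}2^{-L_i}\ge a_n+2^{-Nk}(b_t-b_n).
\]
Letting $t\to\infty$ gives \eqref{dom} with $c=2^{Nk}$.
\end{proof}

\begin{theorem}\label{B}
Condition \textup{(iii)} implies condition \textup{(vi)}.
\end{theorem}

\begin{proof}
Since $\alpha$ dominates $\Theta$, there are approximations $\{a_n\}$ of $\alpha$ and $\{b_n\}$ of $\Theta$, and $c\in\N^+$, with $\Theta-b_n\le c(\alpha-a_n)$ for all $n$. Let $\varepsilon$ be a computable real with $0<\varepsilon\le\min\{1/c,\alpha/\Theta\}$. The numbers $a_n-\varepsilon b_n$ converge to $\alpha-\varepsilon\Theta$ and never exceed it. So $\alpha-\varepsilon\Theta$ is their supremum, and is r.e. Consequently
\begin{equation}\label{small}
  \alpha-\varepsilon\Omega_U(T)=(\alpha-\varepsilon\Theta)+\varepsilon(\Theta-\Omega_U(T))
\end{equation}
is a non-negative r.e.~real. Take $\varepsilon=2^{-k/T}$ with $k\in\N$ large. The computer $V$ with domain $\{0^kp\mid p\in\Dom U\}$ and $V(0^kp)=U(p)$ is optimal, and $\Omega_V(T)=\varepsilon\Omega_U(T)$. This gives (vi).
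\end{proof}

\begin{theorem}\label{C}
Condition \textup{(vi)} implies condition \textup{(vii)}.
\end{theorem}

\begin{proof}
Let $\alpha=\beta+\Omega_V(T)$ as in (vi), and put
\[
  w(s)=\sum_{V(p)=s}2^{-\abs{p}/T}.
\]
Then $w$ is lower-computable, $\sum_sw(s)=\Omega_V(T)$, and $w(s)^T\ge2^{-H_V(s)}$. By \eqref{subadd} and Kraft's inequality, $\sum_sw(s)^T\le1$.

Choose a rational $\varepsilon\in(0,1)$ with $\alpha^T+\varepsilon^T\le1$. The remainder
\[
  \rho=\alpha-\varepsilon\Omega_V(T)=\beta+(1-\varepsilon)\Omega_V(T)
\]
is an r.e.~real in $[0,\alpha]$. Define a lower-computable function $m$ by
\[
  m(\lambda)=(\varepsilon w(\lambda)+\rho)^T,\qquad
  m(s)=(\varepsilon w(s))^T\quad(s\ne\lambda).
\]
Then $\sum_sm(s)^{1/T}=\alpha$, and \eqref{subadd} gives $\sum_sm(s)\le\varepsilon^T+\rho^T\le1$. Since $m(s)\ge\varepsilon^T2^{-H_V(s)}$, Theorem \ref{coding} shows that $m$ is a universal probability.
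\end{proof}

\begin{theorem}\label{D}
Condition \textup{(vii)} implies condition \textup{(v)}.
\end{theorem}

\begin{proof}
Let $\{g_n\}$ be a $T$-convergent approximation of $\gamma>0$, and put $d_n=g_{n+1}-g_n$. A small positive multiple of $n\mapsto d_n^T$ is a lower-computable semi-measure. As $m$ is universal, every sufficiently small rational $q>0$ satisfies $qd_n\le m(n)^{1/T}$ for all $n$. Choose such a $q$ with $q\gamma\le\alpha$. Then
\[
  \beta=\alpha-q\gamma=-qg_0+\sum_{n=0}^\infty\bigl(m(n)^{1/T}-qd_n\bigr)
\]
is non-negative. It is r.e., because the terms of the series are non-negative and form a lower-computable function of $n$.
\end{proof}

The proof of Theorem \ref{main} is now complete.

\section{Concluding remarks}\label{conclusion}

We have proved all nine characterizations, for computable $T\in(0,1]$ and r.e.~$\alpha\in(0,1)$, from the coding theorem alone. In comparison with \cite{T08}, Theorem \ref{A} does the work of the interval tests, the waiting construction and the reindexing (Lemmas 5.1 and 5.2 and Theorem 5.6 there). The function $w$ does the work of the special computer (Theorem 5.5 there). The real $\Theta$ removes the need for approximations with real terms (Lemma 4.2 there).

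Two further statements come at no extra cost. First, the proof of Theorem \ref{A} never uses the computability of $T$. Hence (ii) implies (viii) for every real $T\in(0,1]$, whereas \cite[Theorem 5.7]{T08} obtains (iii) in this generality.

Second, the version of the theorem in \cite{T09} has a tenth condition: for every optimal computer $W$ there is a rational $q>0$ such that $\alpha-q\Omega_W(T)$ is a non-negative r.e.~real. Under the hypotheses of Theorem \ref{main}, this follows from (iii) by \eqref{small}, since $U$ was an arbitrary optimal computer. Conversely, take $W=U$ and $k$ with $2^{-k/T}\le q$. Then $\alpha-2^{-k/T}\Omega_U(T)$ is also a non-negative r.e.~real, and the padding at the end of the proof of Theorem \ref{B} gives (vi).

\end{document}
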